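# Selective Transfer with Fewer Observations than Active Variables: A Sharp Threshold and a Lattice Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective transfer, each target regression coefficient is zero, agrees with an unknown weighted combination of source estimates, or must be refitted. We ask how many target observations are needed to make all of these decisions correctly. We assume a well-conditioned Gaussian design of polynomial dimension, a fixed number $K$ of sources with identifiable weights, a limited number $m$ of refitted variables, and coefficients and gaps of constant size. Up to $K-1$ observations, the sharp statistical threshold is $m+2H/\log(d/\sigma^2)$. Here $e^H$ counts the possible decision patterns, $d$ is an effective sparsity, and $\sigma$ is the noise level. Even at constant noise, this can be a vanishing fraction of the number of active variables.

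Our main result is a computational barrier. Under the learning with errors assumption, no polynomial-time procedure succeeds below $2H/\log d$ at any inverse-polynomial noise level. This yields statistical–computational gaps for a retuned collapsed variational estimator, for group-specific source weights, and for ordinary sparse regression with independent Gaussian predictors. For exponentially small noise, random sources, and fixed $m$, we give a polynomial-time algorithm that needs only $K+m$ observations.

## 1 Introduction

A published regression model lists candidate predictors and assigns a value to each. In a new population, some of these values remain correct, some predictors have no effect, and some coefficients change. If few coefficients change, the target study mainly has to decide which published values to keep. Such decisions are discrete, and one observation can inform many of them. The target study might therefore be much smaller than the model it selects.

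Most theory for high-dimensional transfer measures the distance between source and target through a norm or the sparsity of their difference (Bastani 2021; Li, Cai, and Li 2022; Chakraborty and Maity 2026). Bayesian methods also allow borrowing to vary across variables (Zhang et al. 2024; Lai, Madrid Padilla, and Gu 2026). The TRACE method of Chen et al. (2026) makes the discrete structure explicit. It combines the source estimates with simplex weights and gives each predictor one indicator for inclusion and another for transfer.

Chen et al. show that global maximizers of their collapsed variational objective recover both sets of indicators when $s^2\log p=o(n)$. Here $s$ is the number of active variables, $p$ the dimension, and $n$ the target sample size. They leave open what their algorithm achieves in growing dimension. This raises two broader questions: how small can $n$ be, and can any efficient algorithm match global optimization?

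We study both questions for Gaussian designs and well-separated coefficients. Theorem 1 gives the statistical threshold with its leading constant. For example, suppose that the sources propose $2s$ variables, that half are inactive in the target, and that the rest transfer. At constant noise, the threshold is asymptotic to $4s/\log_2s$. Theorem 2 shows that the global TRACE optimum, with two hyperparameters adjusted to the noise level, also succeeds with $n\le s$ when the noise is polynomially small.

Theorem 3 is the main result. It bounds from below the sample size of every efficient procedure, assuming the hardness of learning with errors (LWE). This assumption follows from the worst-case quantum hardness of standard lattice problems. The bound holds for every well-conditioned covariance and every bounded source matrix whose combined coefficients stay away from zero on the proposed variables. When no variable needs refitting, a hard phase exists at $\sigma=d^{-\gamma}$ for every $\gamma>0$. Theorem 4 shows how the barrier disappears at exponentially small noise, even if the weights are unknown.

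Section 2 discusses earlier work, and Section 3 defines the model and the procedures. Section 4 states the results, and Section 5 describes their limits. All proofs are in the Supplementary Material that follows.

## 2 Related Methods and Problems

### 2.1 Source summaries and target sample size

Fitted summaries can improve target estimation without access to source records (Lai, Madrid Padilla, and Gu 2026; Wang and Lin 2026). An analysis based on sparse contrasts treats a discarded source coefficient as a new real parameter. In the TRACE model its value is already known to be zero.

With one source, equal source coefficients, and no refitting, the problem becomes binary regression. Gamarnik and Zadik (2022) and Reeves, Xu, and Zadik (2019) found its statistical threshold for sparse vectors. Wu and Verdú (2010) showed that, in noiseless compressed sensing, only the continuous part of a signal contributes to the measurement rate. Theorem 1 combines these two effects and allows unknown weights and source estimation error. Its upper bound follows the subset-counting approach of Wainwright (2009).

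### 2.2 Computational hardness and lattice methods

Evidence that binary regression is hard comes from the geometry of its solutions (Gamarnik and Zadik 2022) and from low-degree polynomials (Bandeira et al. 2022). These arguments concern restricted classes of algorithms. Hardness for all efficient algorithms is known for specially constructed designs (Zhang, Wainwright, and Jordan 2014).

The closest work is Gupte, Vafa, and Vaikuntanathan (2024). They derive hardness from lattice problems for ill-conditioned designs with an identifiable signal, and for nearly isotropic Gaussian designs with an unidentifiable signal. Vafa and Vaikuntanathan (2025) treat related Gaussian search problems without a planted signal. We know of no earlier reduction from worst-case lattice problems that covers independent Gaussian predictors and an identifiable signal together.

Our reduction uses the lossy-function method of Peikert and Waters (2008), as adapted to LWE with small errors by Döttling and Müller-Quade (2013) and Micciancio and Peikert (2013). It also uses the lifting of uniform residues to Gaussian variables (Gupte, Vafa, and Vaikuntanathan 2022) and the digit representation of subset sums (Lyubashevsky, Palacio, and Segev 2010). A regression response is not reduced modulo anything, so it reveals more than these modular problems do. We show that the additional information costs only about $\frac12\log d$ nats per observation.

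Lattice reduction solves discrete regression at exponentially small noise (Frieze 1986; Gamarnik, Kızıldağ, and Zadik 2021). It also tolerates real nuisance parameters that enter additively (Zadik et al. 2022). Source weights instead multiply the unknown indicators. We remove them by linearizing a determinant, a device used in rank-metric cryptanalysis (Bardet et al. 2020).

## 3 Methodology

### 3.1 Model and decision patterns

The target data satisfy
$$
y=X\beta_0+\varepsilon,\qquad X\in\mathbb R^{n\times p},\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$
with $\varepsilon$ independent of $X$. The columns of $B\in\mathbb R^{p\times K}$ are source estimates from independent studies. We condition on $B$ except in Theorem 4(b).

Write $X_j$ for a column of $X$ and $B_{j\cdot}$ for a row of $B$. The variables proposed by the sources form the set $\mathcal D=\{j:B_{j\cdot}\ne0\}$, of size $r$. The weight vector $\alpha_0$ lies in the simplex $\Delta_K$, and $b=B\alpha_0$.

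The support $\mathcal S_0$ of $\beta_0$ has size $s$. It consists of a transfer set $\mathcal C_0\subseteq\mathcal D$, where $\beta_0$ agrees with $b$ up to estimation error, and a refitted set $\mathcal N_0$ of size $m$. Put $t=s-m$.

A *pattern* is a pair $(\mathcal S,\mathcal C)$ with $\mathcal C\subseteq\mathcal S\cap\mathcal D$, $|\mathcal S|=s$, and $|\mathcal C|=t$. We always write $\mathcal N=\mathcal S\setminus\mathcal C$. *Recovery* means returning $(\mathcal S_0,\mathcal C_0)$. Define
$$
H=\log\left\{\binom rt\binom{p-t}{m}\right\},\qquad
d=m+\min(t,r-t),\qquad
n^*(\sigma)=\frac{2H}{\log(d/\sigma^2)}.
$$
There are $e^H$ patterns. Starting from either the empty model or the full source model, at most $d$ coefficients have to be changed.

### 3.2 Exhaustive search and the collapsed variational objective

For any $\mathcal C\subseteq\mathcal S\subseteq[p]$, define the affine space
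$$
\mathcal A(\mathcal S,\mathcal C)=\{\beta:\ \beta_{\mathcal S^c}=0,\ \beta_{\mathcal C}=(B\alpha)_{\mathcal C}\text{ for some }\alpha\text{ with }\mathbf 1^\top\alpha=1\}.
$$
Let $\mathrm{RSS}(\mathcal A)=\min_{\beta\in\mathcal A}\|y-X\beta\|^2$. *Exhaustive search* returns the pattern with the smallest residual sum of squares. It takes $s$ and $m$ as inputs.

TRACE does not need these inputs. It has independent indicators $z_j\sim\mathrm{Bernoulli}(\rho_z)$ and $c_j\sim\mathrm{Bernoulli}(\rho_c)$, which define $\mathcal S=\{j:z_j=1\}$ and $\mathcal C=\{j:z_j=c_j=1\}$. Let $n_s$ be the average source sample size and $\tau_j=n_s\|X_j\|^2/(n\log p)$. By the Woodbury and Sylvester identities, the collapsed likelihood of Chen et al. (2026) is proportional to
$$
(\det V)^{-1/2}\left(1+\frac{R}{2B_y}\right)^{-A_y-n/2},\qquad
V=I_n+\sum_{j\in\mathcal C}\frac{X_jX_j^\top}{\tau_j}+\frac{X_{\mathcal N}X_{\mathcal N}^\top}{\tau_0}. \tag{1}
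$$
Here $A_y,B_y,\tau_0$ are hyperparameters. With $e=y-X_{\mathcal C}(B\alpha)_{\mathcal C}$,
$$
R=e^\top V^{-1}e=\min_{\beta_{\mathcal S^c}=0}\Big\{\|y-X\beta\|^2+\sum_{j\in\mathcal C}\tau_j(\beta_j-B_{j\cdot}\alpha)^2+\tau_0\|\beta_{\mathcal N}\|^2\Big\}. \tag{2}
$$
The evidence lower bound (ELBO) is $\mathbb E_q\log\{p(y,z,c\mid\alpha)/q(z,c)\}$. It is maximized over product distributions $q$ and $\alpha\in\Delta_K$.

### 3.3 Estimation algorithm for unknown weights

Suppose for a moment that $m=0$, $n=K$, and there is no noise. The square matrix $\sum_{j\in\mathcal C_0}X_jB_{j\cdot}-y\mathbf 1^\top$ annihilates $\alpha_0$, so its determinant is zero. The Cauchy–Binet formula turns this equation into a subset sum that does not involve $\alpha_0$.

For a real matrix $Z$ with $N$ columns and a tolerance $\eta>0$, let $\widetilde Z$ be an integer matrix within one of $Z/\eta$ in every entry. The routine $\mathrm{Reduce}(Z,\eta)$ applies the LLL algorithm to the lattice $\{(u,\widetilde Zu):u\in\mathbb Z^N\}$. It returns the component $u$ of the first basis vector.

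> **Algorithm 1.** Recovery from $K+m$ observations.
>
> **Input:** $X,y$ with $n=K+m$; $B$; $s,m$; tolerance $\eta$.
>
> Add an index $0$ with $X_0=-y$ and $B_{0\cdot}=\mathbf 1^\top$. For each $\mathcal N\subseteq[p]$ of size $m$:
>
> 1. For every $K$-subset $J$ of $(\mathcal D\setminus\mathcal N)\cup\{0\}$, compute $Z_J=\det[X_{\mathcal N},X_J]\,\det B_{J\cdot}$. Collect these numbers in a row vector $Z$.
> 2. Compute $u=\mathrm{Reduce}(Z,\eta)$. Let $\mathcal C$ be the union of the sets $J$ with $u_J\ne0$, with the index $0$ removed.
> 3. Return $(\mathcal C\cup\mathcal N,\mathcal C)$ if $|\mathcal C|=t$ and some $\alpha\in\Delta_K$ and $\beta_{\mathcal N}\in[-p,p]^m$ satisfy $\|y-X_{\mathcal C}(B\alpha)_{\mathcal C}-X_{\mathcal N}\beta_{\mathcal N}\|_\infty\le e^{-3p}$.

Step 3 is a linear program, solved with its inputs rounded to accuracy $e^{-4p}$.

## 4 Theoretical Properties

Limits are taken as $d\to\infty$, with $K$ fixed. The constants $a,M,\lambda,\kappa$ are positive, with $M\ge2a$, and $\epsilon\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that may change between lines.

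### 4.1 The statistical threshold

**Assumption A.**

- **(A1)** The rows of $X$ are independent $N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[\lambda,1/\lambda]$, and $0<\sigma\le M$.
- **(A2)** $p\le d^M$, $m\le s/5$, and $m=o(p-s)$.
- **(A3)** $\|B_{j\cdot}\|\le M$ and $|b_j|\ge a$ for $j\in\mathcal D$.
- **(A4)** $a\le|\beta_{0j}|\le M$ on $\mathcal S_0$, $|\beta_{0j}-b_j|\ge a$ on $\mathcal N_0$, and $\|(\beta_0-b)_{\mathcal C_0}\|=o(\sigma)$.
- **(A5)** $\|B_{J\cdot}u\|^2\ge\kappa^2|J|\,\|u\|^2$ whenever $J\subseteq\mathcal C_0$, $|J|\ge t/2$, and $\mathbf 1^\top u=0$.

Conditions (A3) and (A4) separate the three possible states of a coefficient. If source errors are of order $\sigma/\sqrt{n_s}$ per coordinate, the last part of (A4) asks for $n_s\gg s$. Condition (A5) identifies the weights. It is vacuous when $K=1$, and the lower bounds do not use it. Our conditions on the design and the signal size are stronger than those of Chen et al. (2026), while the sample sizes are far smaller.

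**Theorem 1.**

(a) *Under Assumption A, if $n\ge m+K-1+(1+\epsilon)n^*(\sigma)$, exhaustive search achieves recovery with probability tending to one.*

(b) *Under (A1)–(A3), suppose that $n\le m+(1-\epsilon)n^*(\sigma)$. There is a distribution on vectors satisfying (A4), with a uniformly distributed pattern, under which every procedure achieves recovery with probability tending to zero. This holds even if $\alpha_0$ is known.*

Each refitted coefficient thus costs one observation. The discrete decisions cost $H$ nats in total, and each remaining observation supplies about $\frac12\log(d/\sigma^2)$ nats. If $r=O(s)$ and $m\log p=O(s)$, the threshold is $O(s/\log s)$. The proof is in Section A.

The variational optimum also works with fewer observations than active variables.

**Theorem 2.** *Suppose that Assumption A holds and $1\le n_s\le p^M$. Take $\rho_z=p^{-5/2}$, constant $\rho_c\in(0,1)$ and $A_y>0$, and $\tau_0=\sigma^2$, $B_y=\sigma$. There is a constant $C_*$ such that, if*
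$$
16(m+K)\le n\le s,\qquad n\log(1/\sigma)\ge C_*s\log p,
$$
*then every $(q,\alpha)$ whose ELBO is within $o(\log p)$ of the global maximum satisfies*
$$
q(\mathcal S=\mathcal S_0,\ \mathcal C=\mathcal C_0)\overset{P}{\longrightarrow}1.
$$

Only $\tau_0$ and $B_y$ differ from the choices in Chen et al. (2026). The proof is in Section B.

### 4.2 The computational barrier

A procedure is *efficient* if it is computed by a randomized circuit of size polynomial in $p$ that reads binary digits of $(X,y)$. The circuit may depend arbitrarily on $B,\alpha_0,\Sigma,\sigma,s$, and $m$. This includes all polynomial-time algorithms.

Let $Q\ge k^2$ be a power of two and let $\ell$ be polynomial in $k$. Draw $A$ uniformly from $\mathbb Z_Q^{\ell\times k}$. Let $x\in\mathbb Z^k$ and $e\in\mathbb Z^\ell$ have independent entries obtained by rounding $N(0,k^2)$ variables. We say that *LWE is hard* if no polynomial-size circuits distinguish $(A,Ax+e\bmod Q)$ from a uniform pair with inverse-polynomial advantage for infinitely many $k$.

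**Assumption B.**

- **(B1)** LWE is hard whenever $Q$ is polynomial in $k$.
- **(B2)** LWE is hard whenever $\log Q\le k^{1-c}$ for some fixed $c>0$.

These are the usual assumptions with polynomial and subexponential modulus. A distinguisher would give a quantum algorithm that approximates the length of the shortest vector within a factor $Q\cdot\mathrm{poly}(k)$ in every $k$-dimensional lattice. This follows from Regev (2009) and Peikert, Regev, and Stephens-Davidowitz (2017), together with the reduction to short secrets of Applebaum et al. (2009).

**Theorem 3.** *Suppose that (A1)–(A3) hold and*
$$
n\le(1-\epsilon)\,n^*(1)=(1-\epsilon)\frac{2H}{\log d}.
$$
*Suppose also that one of the following holds:*

(a) *(B1) holds and $\sigma\ge p^{-C}$ for some constant $C$;*

(b) *(B2) holds and $n\log(1/\sigma)\le H^{2-\epsilon}$.*

*Draw the pattern uniformly. Set $\beta_{0j}=b_j$ on $\mathcal C_0$, $\beta_{0j}=-b_j$ on $\mathcal N_0\cap\mathcal D$, and $\beta_{0j}=-a$ on $\mathcal N_0\setminus\mathcal D$. Then every efficient procedure achieves recovery with probability tending to zero. If $\log\binom sm=o(H)$, the same is true for recovery of $\mathcal S_0$ alone.*

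Reducing the noise lowers the statistical threshold $n^*(\sigma)$, but this lower bound stays at $n^*(1)$. The sample size bound is tight up to logarithmic factors when $\Sigma=I$, the weights are known, and $\sigma\to0$. In that case $\ell_1$ minimization followed by rounding needs $O(d\log p)$ observations (Candès, Romberg, and Tao 2006).

**Corollary 1 (hard phase).** *Assume (A1)–(A3) and (B1). Let $m=0$, draw $\beta_0$ as in Theorem 3, and suppose that (A5) holds for all but a vanishing fraction of patterns.*

(a) *Let $\sigma=d^{-\gamma}$ for any fixed $\gamma>0$. Exhaustive search succeeds and every efficient procedure fails, with probability tending to one, when*
$$
\frac{1+\epsilon}{1+2\gamma}\cdot\frac{2H}{\log d}\le n\le(1-\epsilon)\frac{2H}{\log d}.
$$

(b) *Let $r=p=s^2$, $n=\lceil\epsilon s\rceil$, and $\sigma=s^{-C}$ for a sufficiently large constant $C$. With the tuning of Theorem 2, the global TRACE optimum is selection consistent. No efficient procedure comes within $o(\log p)$ of the maximal ELBO with nonvanishing probability.*

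Chen et al. (2026) suggest group-specific weights as an extension. When the group labels are unknown and there are polynomially many groups, the barrier can remove almost the entire benefit of transfer.

**Corollary 2 (group-specific weights).** *Assume (A1) and (B1), and let $p\to\infty$. Let $K=2$, with $\|B_{j\cdot}\|\le M$ and $|B_{j1}-B_{j2}|\ge a$ for all $j$. Put $\gamma=\lceil1/\epsilon\rceil$, $G=p^\gamma$, and $\sigma=p^{-\gamma-2\gamma/\epsilon}$. Let*
$$
\beta_{0j}=\frac{g_j}{G}B_{j1}+\Big(1-\frac{g_j}{G}\Big)B_{j2},
$$
*with independent uniform labels $g_j\in[G]$. With probability tending to one, the labels are recovered by exhaustive least squares if $n\ge\epsilon p$, and by rounding ordinary least squares if $n\ge p+2$. If $n\le(1-\epsilon)p$, every efficient procedure fails with probability tending to one.*

The reduction also applies when there are no sources.

**Corollary 3 (ordinary sparse regression).** *Assume (B1). Fix an integer $C\ge2$, and let $s\to\infty$ with $p=s^{C+2}$, $\Sigma=I$, $\sigma=p^{-2}$, and $2s\le n\le Cs$. Best subset selection consistently recovers the support of every vector with exactly $s$ nonzero entries, each of magnitude at least one. For a uniformly chosen binary vector of this kind, every efficient procedure fails with probability tending to one.*

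Theorem 3 and its corollaries are proved in Section C.

### 4.3 Recovery at exponentially small noise

**Theorem 4.** *There is a constant $C_*$ for which the following statements hold.*

(a) *Suppose that Assumption A holds, $m=0$, and $\alpha_0$ is known. If $n\le r$ and $n\log(1/\sigma)\ge C_*r^2$, a polynomial-time algorithm achieves recovery with probability tending to one.*

(b) *Let $m$ be fixed, with $C_*$ allowed to depend on it, and fix $\mathcal D,\mathcal S_0,\mathcal C_0$, and an unknown $\alpha_0\in\Delta_K$. Suppose that the entries of $B_{\mathcal D\cdot}$ are independent with uniformly bounded densities, and that Assumption A holds with probability tending to one. If $\sigma\le\exp(-C_*p^{2K})$, then Algorithm 1 with $\eta=p^{K+1}\exp(-C_*p^{2K})$ runs in polynomial time. It achieves recovery from $K+m$ observations with probability tending to one.*

Part (a) is a version of the known lattice method, included for comparison with Theorem 3. Part (b) handles unknown weights. The model has $K-1+m$ real parameters, and one further observation determines all the discrete decisions. The proof is in Section D.

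These results give a complete diagram of exponents in the following case. Take known weights, $m=0$, $r=p=2s$, $n\asymp p^{x}$, and $\log(1/\sigma)\asymp p^{w}$, with $0<x<1$ and $w>0$. Under Assumption A and (B2):

| Region | Recovery | Result |
|---|---|---|
| $x+w<1$ | Impossible | Theorem 1(b) |
| $1<x+w<2$ | Possible, but not efficiently | Theorems 1(a) and 3(b) |
| $x+w>2$ | Possible in polynomial time | Theorem 4(a) |

In particular, the exponent $2$ in Theorem 3(b) cannot be increased.

## 5 Conclusion

Under Assumption A, source summaries can allow exact selection with far fewer target observations than active variables. The required number is one observation per refitted coefficient, plus enough to identify the decision pattern. Under LWE, part of this saving is unavailable to every efficient method. In the setting of Corollary 2, almost all of it is unavailable.

Several questions remain. The reduction gives no hard phase at constant noise, and for shared weights it leaves a logarithmic gap to known algorithms. It says nothing about convergence of the TRACE iteration in the large-sample regime of Chen et al. (2026). The sharp constant in Theorem 1 uses $s$ and $m$, and Theorem 2 is not claimed to attain it. Finally, the precision required by Algorithm 1 makes it a theoretical procedure, and we do not know whether its exponent $2K$ is necessary.

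## Supplementary Material

### A. Proof of Theorem 1

For large $d$, condition (A2) gives
$$
d\log2\le H\le d\log p,\qquad m=o(H),\qquad \log(d^m/m!)=o(H). \tag{3}
$$
The first two claims follow from the usual bounds on binomial coefficients, including $\binom{p-t}{m}\ge\{(p-s)/m\}^m$. For the third, $\log(d^m/m!)\le m\log(ed/m)$. This is $o(d)$ along subsequences with $m/d\to0$, and $O(m)$ along subsequences with $m/d$ bounded below.

For an affine space $\mathcal A$, let $\delta(\mathcal A)=\min_{\beta\in\mathcal A}\|\Sigma^{1/2}(\beta-\beta_0)\|^2$. For $\rho>1$, put
$$
\omega=\frac{\rho\log\rho}{\rho-1},\qquad \psi(\rho)=\omega-1-\log\omega.
$$
The function $\psi$ is positive and continuous, and $\psi(\rho)\sim\log\rho$ as $\rho\to\infty$.

**Lemma 1.** *Under (A1), if $\dim\mathcal A<n$, then $\mathrm{RSS}(\mathcal A)\sim\{\sigma^2+\delta(\mathcal A)\}\chi^2_{n-\dim\mathcal A}$. If $\dim\mathcal A\le\dim\mathcal A_0=n-\nu<n$ and $\sigma^2+\delta(\mathcal A)\ge\rho\{\sigma^2+\delta(\mathcal A_0)\}$, then*
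$$
\mathbb P\{\mathrm{RSS}(\mathcal A)\le\mathrm{RSS}(\mathcal A_0)\}\le2e^{-\nu\psi(\rho)/2}.
$$

*Proof.* Let $\beta^*$ attain $\delta(\mathcal A)$. The vector $y-X\beta^*$ has independent $N(0,\sigma^2+\delta(\mathcal A))$ entries. It is independent of the restriction of $X$ to $\mathcal A-\beta^*$. This proves the first claim.

The probability in the second claim is at most $\mathbb P(\chi^2_\nu\ge\omega\nu)+\mathbb P(\chi^2_\nu\le\omega\nu/\rho)$. The Chernoff bound at $x\nu$ is $\exp\{-\nu(x-1-\log x)/2\}$. The two exponents coincide because $\omega-\omega/\rho=\log\rho$. ∎

**Lemma 2.** *Under Assumption A, let $\mathcal C\subseteq\mathcal S\subseteq[p]$ be arbitrary. Put $h_1=|\mathcal S_0\setminus\mathcal S|$, $h_2=|\mathcal N_0\cap\mathcal C|$, and $\delta=\delta(\mathcal A(\mathcal S,\mathcal C))$. Then $\delta\ge ch_1$. If $|\mathcal C\cap\mathcal C_0|\ge t/2$, then also $\delta\ge ch_2$ for large $d$.*

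*Proof.* The first claim follows from $|\beta_{0j}|\ge a$ on $\mathcal S_0$. For the second, take $\beta\in\mathcal A(\mathcal S,\mathcal C)$ with weights $\alpha$. If $\|\alpha-\alpha_0\|\le a/(2M)$, then $|\beta_j-\beta_{0j}|\ge a/2$ on $\mathcal N_0\cap\mathcal C$. Otherwise, (A4) and (A5) applied to $\mathcal C\cap\mathcal C_0$ give
$$
\|\beta-\beta_0\|\ge\frac{\kappa a}{2M}\sqrt{t/2}-o(1).
$$
Since $t\ge h_2$, the claim follows in both cases. ∎

**Proof of part (a).** For a false pattern, $h=\max(h_1,h_2)\ge1$. If $h_1<h_2$, then $h_1<m\le t/4$, so $|\mathcal C\cap\mathcal C_0|\ge t-h_1-m\ge t/2$. Lemma 2 therefore gives
$$
\delta(\mathcal A(\mathcal S,\mathcal C))\ge ch\quad\text{for every false pattern}. \tag{4}
$$

The true space has $\delta=o(\sigma^2)$. By (A5), its dimension is $m+K-1$, which is the largest possible. Lemma 1 thus applies with $\nu=n-m-K+1\ge(1+\epsilon)n^*(\sigma)$ and any $1<\rho\le1+ch/\sigma^2$.

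Let $h_0=d/\log^3p$. Since $|\mathcal S_0\setminus\mathcal S|\le h$ and $|\mathcal N_0\setminus\mathcal N|\le2h$, at most $(p+1)^{6h_0}$ patterns have $h\le h_0$. For these take $\rho=1+c/\sigma^2$. We have
$$
\psi(\rho)\ge c\log(2+\sigma^{-2}),\qquad \log(d/\sigma^2)\le3\log d\,\log(2+\sigma^{-2}).
$$
By (3), their total error probability is at most $2\exp(Cd/\log^2p-cd/\log d)=o(1)$.

For the other patterns take $\rho=1+ch_0/\sigma^2$. Then $\psi(\rho)=(1-o(1))\log(d/\sigma^2)$. Their total error probability is at most $2e^{H}e^{-(1+\epsilon-o(1))H}=o(1)$. ∎

**Proof of part (b).** Extra observations can be discarded, so we may take $n=m+\lfloor(1-\epsilon)n^*(\sigma)\rfloor$. The case $n=0$ is trivial. By (3), $n=o(H)$.

Draw the pattern uniformly and put $\beta_0=b$ on $\mathcal C_0$. On $\mathcal N_0$, draw independent magnitudes uniformly from $[a,2a]$. Give them the sign opposite to $b_j$, or the negative sign if $b_j=0$. Then (A4) holds.

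Let $\bar\beta=0$ if $t\le r-t$, and $\bar\beta=b$ otherwise. The vector $\beta_0-\bar\beta$ has at most $d$ nonzero entries, all bounded. Fix $L>1$. By Markov's inequality, with probability at least $1-1/L$ the response lies in the ball of radius $\sqrt{CLnd}$ around $X\bar\beta$. This ball has volume at most $(CLd)^{n/2}$.

Given $X$ and the pattern, integrating the refitted coefficients over $\mathbb R^m$ bounds the density of $y$ by
$$
a^{-m}(2\pi\sigma^2)^{-(n-m)/2}\det(X_{\mathcal N}^\top X_{\mathcal N})^{-1/2}.
$$
The determinant is distributed as $\det\Sigma_{\mathcal N,\mathcal N}$ times a product of independent $\chi^2_{n-m+i}$ variables, $1\le i\le m$. Also $\mathbb E(\chi_i^2)^{-1/4}\le Ci^{-1/4}$. Hence the last factor is at most $L^2C^m(m!)^{-1/2}$ with probability at least $1-1/L$.

For fixed $X$ and fixed internal randomness, the decision regions of a procedure are disjoint. Its success probability is therefore at most
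$$
\frac2L+e^{-H}L^2(CL)^n\left(\frac d{\sigma^2}\right)^{(n-m)/2}\left(\frac{d^m}{m!}\right)^{1/2}
\le\frac2L+e^{-\epsilon H+o(H)}.
$$
Let $d\to\infty$ and then $L\to\infty$. ∎

### B. Proof of Theorem 2

In this section $(\mathcal S,\mathcal C)$ ranges over all pairs $\mathcal C\subseteq\mathcal S\subseteq[p]$. Let $\pi$ be the prior probability of a pair, and let $\Lambda$ be $\pi$ times the maximum of (1) over $\alpha\in\Delta_K$. On $\pi$, $\Lambda$, and $V$, a subscript zero refers to the true pair. We first show that
$$
\sum_{(\mathcal S,\mathcal C)\ne(\mathcal S_0,\mathcal C_0)}\Lambda(\mathcal S,\mathcal C)\le\Lambda_0/p \tag{5}
$$
with probability tending to one. Constants denoted $C$ do not depend on $C_*$. The hypotheses imply $\sigma\le p^{-C_*}$.

**The true pair.** Since $\|X_j\|^2/\tau_j\le n\log p$, every pair satisfies
$$
V\preceq p^3(I+\sigma^{-2}X_{\mathcal N}X_{\mathcal N}^\top),\qquad V^{-1}\succeq p^{-3}(I-P_{\mathcal N}), \tag{6}
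$$
where $P_{\mathcal N}$ projects onto the column space of $X_{\mathcal N}$.

With probability tending to one, $p^{-2}\le\|X_j\|^2\le p^2$ for all $j$ and $\|\varepsilon\|\le p\sigma$. On this event $2\sigma^2\le\tau_j\le p^C$. Substituting $(\beta_0,\alpha_0)$ in (2) gives $R\le p^C\sigma^2$. Using (6), $n\le s$, and $\pi_0\ge p^{-Cs}$, we obtain
$$
\Lambda_0\ge\tfrac12\pi_0(\det V_0)^{-1/2}\ge p^{-Cs}\sigma^m. \tag{7}
$$

**Pairs with $|\mathcal N|>n/4$.** Choose $\mathcal N'\subseteq\mathcal N$ of size $\lceil n/4\rceil$. Then $\det V\ge\det(\sigma^{-2}X_{\mathcal N'}^\top X_{\mathcal N'})$. The chi-square product formula gives $\mathbb E\Lambda\le\pi\,C^n\sigma^{n/4}$.

**Pairs with $|\mathcal N|\le n/4$ and $h_1+h_2\ge1$.** If $h_1=0$, then $|\mathcal C\cap\mathcal C_0|\ge t-n/4\ge t/2$. Lemma 2 thus gives $\delta\ge c$ for all these pairs. By (6) and Lemma 1, uniformly in $\alpha$,
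$$
R\ge p^{-3}\,\mathrm{RSS}\ge cp^{-3}\chi^2_\nu,\qquad \nu\ge n/2.
$$
We have $(1+x)^{-n/2}\le x^{-n/8}$ and $\mathbb E(\chi^2_\nu)^{-n/8}\le1$. Hence $\mathbb E\Lambda\le\pi(Cp^3\sigma)^{n/8}$.

The prior probabilities sum to one and $m\le n/16$. By (7) and Markov's inequality, these first two classes contribute $\Lambda_0\,O_p(p^{Cs}\sigma^{n/16})$. This is $o_p(\Lambda_0/p)$ for large $C_*$.

**The remaining pairs.** Here $\mathcal N=\mathcal N_0\cup E$ and $\mathcal C=(\mathcal C_0\setminus E)\cup F$, where $E\cap\mathcal N_0=\varnothing$, $F\cap\mathcal S_0=\varnothing$, and $m+|E|\le n/4$. The prior ratio satisfies $\pi/\pi_0\le C^{|E|}(2\rho_z)^{|F|}$. Since $V\succeq V_0+X_EX_E^\top/(2\sigma^2)$, (6) gives
$$
\frac{\det V}{\det V_0}\ge(2\sigma^2p^3)^{-|E|}\det\{X_E^\top(I-P_{\mathcal N_0})X_E\}.
$$
The last matrix is Wishart with $n-m$ degrees of freedom and scale matrix at least $\lambda I$. The inverse square root of its determinant has expectation at most $C^{|E|}$.

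By the first inequality in (7), the false pairs in this class contribute at most $\Lambda_0$ times
$$
2\{(1+2\rho_z)^p-1\}+O_p\Big(\sum_{i\ge1}(Cp^{5/2}\sigma)^i\Big)=O_p(p^{-3/2}).
$$
This proves (5).

**The variational approximation.** Omit the common additive constant from the ELBO. Consider the product distribution that fixes the true $z$ and $c_{\mathcal S_0}$ and follows the prior for the other $c_j$. With the best $\alpha$, its ELBO is $\log\Lambda_0$.

If $q$ gives mass $x$ to false pairs, the log-sum inequality and (5) bound its ELBO by $\log\Lambda_0-x\log p+\log2$, for every $\alpha$. An ELBO within $o(\log p)$ of the maximum therefore forces $x=o(1)$. ∎

### C. Proof of Theorem 3 and its corollaries

We prove a general statement about integer regression. The symbol $\odot$ denotes the entrywise product.

**Proposition 1.** *Let $\mathcal V\subset\mathbb Z^p$ be a set that can be sampled uniformly in polynomial time, up to negligible error. Suppose that $\|v\|^2\le\Gamma$ on $\mathcal V$, put $H=\log|\mathcal V|$, and assume $p^c\le H,\Gamma\le p^C$. Let $1\le|w_j|\le C$ and $\|\bar\beta\|_\infty\le p^C$. Under (A1), let*
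$$
y=X(\bar\beta+w\odot v)+\varepsilon,\qquad v\sim\mathrm{Unif}(\mathcal V).
$$
*Let $f$ be an efficiently computable function that takes no value more than $e^{o(H)}$ times on $\mathcal V$. If $n\le(1-\epsilon)2H/\log\Gamma$ and condition (a) or (b) of Theorem 3 holds, every efficient procedure returns $f(v)$ with probability $o(1)$.*

*Proof.* We use the procedure to distinguish uniform matrices from LWE matrices. A uniform matrix will produce a Gaussian design. An LWE matrix will produce a design under which many vectors $v$ have almost the same response.

**Step 1: parameters.** Given $k$, put $P=4k^2\Gamma$ and $Q_*=p\sqrt n\,P/\min(\sigma,1)$.

- In case (a), take $k=\lceil\sqrt H\rceil$ and $L=1$. Let $Q$ be the least power of two with $Q\ge Q_*$.
- In case (b), take $k=\lceil H^{1-\epsilon/4}\rceil$ and $\log_2Q=\lceil H^{1-\epsilon/2}\rceil$. Let $L$ be the least positive integer with $Q^L\ge Q_*$.

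These parameters are covered by (B1) and (B2), respectively. In case (b), $n\log p=O(H)$ gives $n(L-1)\le n\log Q_*/\log Q=O(H^{1-\epsilon/2})$. In both cases,
$$
Q^L\ge Q_*,\qquad \{k+n(L-1)\}\log p=o(H). \tag{8}
$$

Let $U\in\{0,\ldots,Q-1\}^{nL\times p}$ have rows indexed by $(i,l)\in[n]\times[L]$. In the *uniform case*, its entries are independent and uniform. In the *LWE case*,
$$
U=AT+E\bmod Q,
$$
where $A\in\mathbb Z_Q^{nL\times k}$ is uniform and the entries of $T$ and $E$ are independent rounded $N(0,k^2)$ variables. Replacing one column at a time shows that every efficient distinguisher between these cases has advantage $o(1)$.

**Step 2: the distinguisher.** Draw independent $\zeta_{ij}\sim\mathrm{Unif}[0,1)$ and put
$$
\theta_{ij}=\sum_{l=1}^LQ^{-l}U_{(i,l),j}+Q^{-L}\zeta_{ij},\qquad \mu=\frac1{\log p}.
$$
Draw $X'$ with independent $N(0,\Sigma-\lambda I)$ rows. Independently for each $(i,j)$, draw $X''_{ij}$ from the set
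$$
\{x:\ w_j(X'_{ij}+x)\in\mu(\mathbb Z+\theta_{ij})\},
$$
with probabilities proportional to the $N(0,\lambda)$ density $\phi$.

Set $X=X'+X''$ and $W=X\,\mathrm{diag}(w)$. Draw $v$ and $\varepsilon$, form $y=X\bar\beta+Wv+\varepsilon$, and run the procedure. Accept if it returns $f(v)$ and
$$
\|Wv\|^2\le n\Gamma\log p. \tag{9}
$$

This distinguisher can be implemented with polynomially many bits. The procedure reads polynomially many digits. Given $U$, each entry of $X$ and $y$ has density at most $2^{\mathrm{poly}(p)}$, so it is unlikely to lie extremely close to a rounding boundary. Truncating Gaussian tails and using polynomially many guard digits therefore changes the acceptance probability by $o(1)$ in either case.

**Step 3: the uniform case.** The $\theta_{ij}$ are independent and uniform on $[0,1)$. Given $X'$, each $X''_{ij}$ is drawn from a uniform coset of $h\mathbb Z$, where $h=\mu/|w_j|\le\mu$. Its density is $\phi(x)/\Theta(x)$, where Poisson summation gives
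$$
\Theta(x)=h\sum_{z\in\mathbb Z}\phi(x+zh)=1+2\sum_{z\ge1}e^{-2\pi^2\lambda z^2/h^2}\cos(2\pi zx/h).
$$
Thus $\sup_x|\Theta(x)-1|\le e^{-c\log^2p}$. There are polynomially many entries, so $(X,y,v)$ is within $o(1)$ of the regression model in total variation.

In that model $\mathbb E\|Wv\|^2\le Cn\Gamma$, so (9) holds with probability tending to one. The acceptance probability is therefore at least the success probability of the procedure minus $o(1)$.

**Step 4: the LWE case.** With probability tending to one, all entries of $T$ and $E$ are at most $k^2$ in absolute value. Condition on such $A,T,E$, and on $\zeta$ and $X$. The vector $v$ remains uniform, and $\|v\|_1\le\Gamma$ because it is an integer vector.

Write $W_{ij}=\mu(F_{ij}+\theta_{ij})$ with $F_{ij}\in\mathbb Z$. Let $[\cdot]$ denote the residue in $\{0,\ldots,Q-1\}$. There are integers $g_{il}$, with $|g_{il}|\le3\Gamma$, such that
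$$
(Uv)_{il}=[ATv]_{il}+(Ev)_{il}+Qg_{il}.
$$
Put $z_i=(Fv)_i+g_{i1}$, and $e_{il}=(Ev)_{il}+g_{i,l+1}$ for $l<L$. Collecting powers of $Q$ gives
$$
\frac{(Wv)_i}{\mu}=z_i+\sum_{l=1}^LQ^{-l}[ATv]_{il}+\sum_{l=1}^{L-1}Q^{-l}e_{il}+Q^{-L}\{(Ev)_{iL}+(\zeta v)_i\}. \tag{10}
$$

Call $(Tv,(e_{il}),(z_i))$ the *signature* of $v$. It determines every term on the right of (10) except the last. That term is at most $PQ^{-L}\le\min(\sigma,1)/(p\sqrt n)$ in absolute value. Deleting it moves the mean of $y$ by at most $\sigma/p$, and hence changes the law of $y$ given $v$ by at most $1/p$ in total variation. We may therefore suppose that $y$ depends on $v$ only through its signature.

We count the signatures of vectors satisfying (9). The entries of $Tv$ and the $e_{il}$ are integers of magnitude at most $P$. By (8), they take at most
$$
(2P+1)^{k+n(L-1)}=e^{o(H)}
$$
joint values. Once they are fixed, (9) and (10) confine $(z_i)\in\mathbb Z^n$ to a ball of radius $C\sqrt{n\Gamma\log^3p}$. Placing unit cubes around its integer points and comparing volumes bounds their number by $(C\Gamma\log^3p)^{n/2}$. The total number of signatures is therefore at most
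$$
\exp\Big\{(1+o(1))\frac n2\log\Gamma+o(H)\Big\}\le e^{(1-\epsilon+o(1))H}.
$$

Fix the noise and the internal randomness of the procedure. Each signature produces one output, which is correct for at most $e^{o(H)}$ vectors. Since $|\mathcal V|=e^H$, the acceptance probability in the LWE case is at most $e^{-\epsilon H+o(H)}+o(1)=o(1)$.

The acceptance probabilities in the two cases differ by $o(1)$. By Step 3, the procedure succeeds with probability $o(1)$. ∎

**Proof of Theorem 3.** Put $w_j=b_j$ on $\mathcal D$ and $w_j=a$ elsewhere. Let $\bar v=0$ if $t\le r-t$, and $\bar v=\mathbf 1_{\mathcal D}$ otherwise. Encode a pattern by $v=\mathbf 1_{\mathcal C}-\mathbf 1_{\mathcal N}-\bar v$. This map is injective, $\|v\|^2\le4d$, and $\beta_0=w\odot\bar v+w\odot v$.

Divide the response by $a$ and apply Proposition 1 with $\Gamma=4d$ and $\epsilon/2$ in place of $\epsilon$. Take $f(v)=v$ for recovery. For selection alone take $f(v)=\mathcal S$, which has each value at most $\binom sm$ times. ∎

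**Proof of Corollary 1.** In part (a), $n^*(\sigma)=n^*(1)/(1+2\gamma)\to\infty$, so Theorems 1(a) and 3(a) apply.

In part (b), $d=s$ and $H\sim s\log s$, so $n^*(1)\sim2s$. Theorems 2 and 3(a) both apply. Thresholding the marginals of a near-maximizer at $1/2$ would recover the pattern. No efficient procedure can therefore find one with nonvanishing probability. ∎

**Proof of Corollary 2.** Distinct label vectors give coefficient vectors at distance at least $a/G$. Apply Lemma 1 to single points with $\rho=cp^{4\gamma/\epsilon}$. For $n\ge\epsilon p$, the error probability of exhaustive least squares is at most $2p^{\gamma p}p^{-(2-o(1))\gamma p}=o(1)$. For $n\ge p+2$, ordinary least squares has mean squared error $O(p\sigma^2)=o(G^{-2})$.

For hardness, multiply the response by $G/a$. Apply Proposition 1 with $\mathcal V=[G]^p$, $w_j=(B_{j1}-B_{j2})/a$, and $\Gamma=pG^2$. Then
$$
\frac{2H}{\log\Gamma}=\frac{2\gamma}{1+2\gamma}\,p>(1-\epsilon/2)p,
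$$
so $n\le(1-\epsilon)p$ meets its sample size condition with $\epsilon/2$. ∎

**Proof of Corollary 3.** Every false support of size $s$ has $\delta\ge1$. Lemma 1, with $\nu\ge s$ and $\rho=p^4$, bounds the error probability by $2p^sp^{-(2-o(1))s}=o(1)$.

For hardness, let $\mathcal V$ consist of the binary vectors of weight $s$, and take $w=\mathbf 1$ and $\Gamma=s$. Then $2H/\log\Gamma\sim2(C+1)s$, and Proposition 1 applies. ∎

### D. Proof of Theorem 4

The LLL algorithm runs in polynomial time. For a lattice of rank $N$, it returns a basis whose first vector is at most $2^{N/2}$ times as long as a shortest nonzero vector (Lenstra, Lenstra, and Lovász 1982).

**Lemma 3.** *Let $Z$ have $N\ge6$ columns and at most $N$ rows, and let $u^*\in\{0,1\}^N$ be nonzero. Suppose that $\|Zu^*\|\le\eta$, and that $\|Zu\|>4^N\eta$ for every $u\in\mathbb Z^N\setminus\mathbb Zu^*$ with $\|u\|\le4^N$. Then $\mathrm{Reduce}(Z,\eta)=\pm u^*$.*

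*Proof.* The rounding error $\widetilde Z-Z/\eta$ has operator norm at most $N$. The lattice vector for $u^*$ thus has length at most $3N^{3/2}$, and the returned vector has length at most $\ell=3N^{3/2}2^{N/2}$. Its component $u$ satisfies $\|u\|\le\ell$ and $\|Zu\|/\eta\le(N+1)\ell\le4^N$. Hence $u\in\mathbb Zu^*$. A basis vector is primitive, so $u=\pm u^*$. ∎

**Lemma 4.** *Let $F$ be a polynomial of degree $k\ge1$ that is affine in each variable and has a degree-$k$ coefficient of magnitude at least $c$. If the variables are independent with densities at most $C$, then $\mathbb P(|F|<x)\le2kC(x/c)^{1/k}$.*

*Proof.* Choose a variable $x_1$ in the specified monomial and write $F=x_1F_1+F_2$. Conditioning on the other variables gives
$$
\mathbb P(|F|<c\theta^k)\le2C\theta+\mathbb P(|F_1|<c\theta^{k-1}).
$$
After $k$ such steps the remaining polynomial is the specified coefficient, and the last probability is zero. Take $\theta=(x/c)^{1/k}$. ∎

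In both parts, write
$$
y=X_{\mathcal C_0}b_{\mathcal C_0}+X_{\mathcal N_0}\beta_{0,\mathcal N_0}+\xi.
$$
Condition (A4) gives $\mathbb E\|\xi\|^2\le2n\sigma^2$ for large $d$. Let $z$ be the indicator vector of $\mathcal C_0$ in $\mathcal D$.

**Proof of part (a).** Put $W=X_{\mathcal D}\,\mathrm{diag}(b_{\mathcal D})$, $Z=[W,-y]$, $u^*=(z,1)$, $N=r+1$, and $\eta=r\exp(-C_*r^2/n)$. With probability tending to one, $\|Zu^*\|=\|\xi\|\le\eta$.

If $u=(u',u_0)\notin\mathbb Zu^*$, then
$$
Zu=W(u'-u_0z)-u_0\xi,
$$
and $u'-u_0z$ is a nonzero integer vector. The first term has independent Gaussian entries with variance at least $\lambda a^2$. The probability that its norm is at most $2\cdot4^N\eta$ for some such $u$ with $\|u\|\le4^N$ is bounded by
$$
(2\cdot4^N+1)^N(C4^N\eta)^n\le\exp(Cr^2-C_*r^2).
$$
For large $C_*$ this tends to zero, and Lemma 3 recovers $z$. ∎

**Proof of part (b).** Consider the iteration with $\mathcal N=\mathcal N_0$. The row vector $Z$ has $N\le(p+1)^K$ entries. Let $Z^\circ$ be the vector obtained by setting $\xi=0$.

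With probability tending to one, $\|\xi\|\le p\sigma$ and all entries of $X$ are at most $\log p$ in absolute value. Only the at most $p^{K-1}$ entries with $0\in J$ involve $\xi$. Hence $\|Z-Z^\circ\|_1\le\eta$.

For a $K$-set $J$ with $0\notin J$ and for $j\in J$, put $J^j=(J\setminus\{j\})\cup\{0\}$. Let $B_J^{(j)}$ be $B_{J\cdot}$ with row $j$ replaced by $\mathbf 1^\top$. Cramer's rule gives
$$
(\det B_{J\cdot})\mathbf 1^\top=\sum_{j\in J}(\det B_J^{(j)})B_{j\cdot}.
$$
Multiplying by $\alpha_0$ yields $\det B_{J\cdot}=\sum_{j\in J}b_j\det B_J^{(j)}$. Now expand every determinant containing the column $X_0$ by linearity. For each integer vector $u$, we obtain
$$
Z^\circ u=\sum_{J\not\ni0}\det[X_{\mathcal N},X_J]\,F_J(B),\qquad
F_J(B)=\sum_{j\in J}(u_J-z_ju_{J^j})\,(B_{j\cdot}\alpha_0)\det B_J^{(j)}. \tag{11}
$$

Define $u^*_J=\mathbf 1\{J\subseteq\mathcal C_0\cup\{0\}\}$. Every difference $u^*_J-z_ju^*_{J^j}$ vanishes. Thus $Z^\circ u^*=0$ and $|Zu^*|\le\eta$.

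Conversely, suppose that all these differences vanish for some $u$.

- If $0\notin J$ and $J\not\subseteq\mathcal C_0$, choosing $j\in J\setminus\mathcal C_0$ gives $u_J=0$.
- If $I\subseteq\mathcal D\setminus\mathcal N$ has size $K-1$ and $I\not\subseteq\mathcal C_0$, choosing $j\in\mathcal C_0\setminus I$ gives $u_{I\cup\{0\}}=u_{I\cup\{j\}}=0$.
- If $J\subseteq\mathcal C_0$, then $u_J=u_{J^j}$ for all $j\in J$. The inclusion graph between the $K$-subsets and $(K-1)$-subsets of $\mathcal C_0$ is connected, so these entries are all equal.

It follows that $u\in\mathbb Zu^*$.

Now let $u\notin\mathbb Zu^*$, so that some difference $u_J-z_ju_{J^j}$ is a nonzero integer. The polynomial $F_J$ is linear in each of its $K$ rows. Evaluate it with row $j$ equal to $\mathbf 1^\top$ and the other rows equal to distinct standard basis vectors. Every term except the $j$th has a repeated row and vanishes, so the value has magnitude at least one. This value is a sum of $K$ coefficients of $F_J$. One of them therefore has magnitude at least $1/K$.

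Different sets $J$ in (11) involve different monomials in $X$. Thus $Z^\circ u$ is homogeneous of degree $n+K$, is affine in each entry of $(X,B)$, and has a coefficient of magnitude at least $1/K$.

Write $X=X'+X''$, where $X''$ has independent $N(0,\lambda)$ entries and is independent of $X'$. Conditioning on $X'$ does not change the coefficients of highest degree. Lemma 4 and a union bound give
$$
\mathbb P\Big\{\min_{u\notin\mathbb Zu^*,\ \|u\|\le4^N}|Z^\circ u|\le2\cdot4^N\eta\Big\}
\le C(2\cdot4^N+1)^N(4^N\eta)^{1/(n+K)}.
$$
Since $N^2=O(p^{2K})$ and $n+K$ is fixed, this tends to zero for large $C_*$. Also $|Zu|\ge|Z^\circ u|-4^N\eta$ for these $u$. Lemma 3 shows that this iteration finds $\mathcal C_0$, and the true pattern passes Step 3.

It remains to exclude false patterns in all iterations. By (4) and Lemma 1, each has a residual sum of squares that is stochastically at least $c\chi_1^2$. There are at most $3^p$ patterns. With probability at least $1-C3^pe^{-2p}$, all false residual sums of squares exceed $e^{-4p}$. No false pattern then passes Step 3, even after rounding.

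The algorithm solves at most $p^m$ lattice problems and linear programs. Each has polynomial dimension and polynomial bit length. ∎
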